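# Time-Varying Shortest Path Problems with Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how much memory is needed to estimate the cost of a time-varying shortest path when the data arrive in chronological order. The network has $n$ vertices and a deadline $T$. Each arc has a positive integer transit time and a nonnegative integer cost, both depending on the departure time, and waiting at a vertex is limited to $U$ time units. We determine the memory required by a deterministic one-pass $(1+\varepsilon)$-approximation algorithm, for every $U$, every $\varepsilon>0$, and every bound on the transit times. The bounds are tight up to factors polylogarithmic in $n$, $T$, and the largest cost, provided that costs as large as $T$ are allowed. For $4/T\le\varepsilon\le1$, two cases stand out. With unrestricted transit times, the answer is $nT/(1+\varepsilon U)$, even for randomized algorithms. In particular, it is $n/\varepsilon$ when waiting is arbitrary. With unit transit times, the answer is $n$ for both zero and arbitrary waiting, but it rises to $n\sqrt{T/\varepsilon}$ in between. Our algorithm also handles vertex-dependent waiting bounds and runs in nearly linear time.

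## 1. INTRODUCTION

In the time-varying shortest path problem of Cai, Kloks, and Wong [4], the transit time and the cost of an arc depend on when the arc is entered, and a cheapest path meeting a deadline $T$ is sought. Waiting may be arbitrary, forbidden, or bounded at each vertex. The running time of this problem and its relatives is now well understood (see [2, 3, 6, 17]). With positive transit times, it is linear in the size of the time-expanded network.

In this article, we study memory. The recurrences of [4] sweep forward in time, so they can be evaluated while the data arrive, for example from a feed of freight rates that is too long to store. The sweep must remember two things: the paths that are still in transit, and the recent arrivals that may still be waiting. The latter are the contents of the heaps in [4]. How much of this information is needed if the cost is wanted only within a factor $1+\varepsilon$, while the deadline and the waiting bounds remain exact?

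Suppose that the transit times lie in $\{1,\dots,B\}$ and the costs in $\{0,\dots,C\}$. For $0\le U\le T$, put $U^*=\min\{U,T-U\}$ and
$$\mu(U)=1+\frac{B}{U+1}+\min\Big\{B+U^*,\ \frac{T}{\varepsilon(U+1)}\Big\}.$$
We give a deterministic one-pass algorithm that uses $O(\sum_x\mu(U_x)\log^3(nCT))$ bits, where $U_x$ is the waiting bound at vertex $x$. Conversely, let $n\ge5$, $C\ge T$, and $U_x=U$ for all $x$. We show that every deterministic one-pass algorithm needs $\Omega(n\mu(U))$ bits. For $\varepsilon\le1$, making $p$ passes lowers this bound by at most a factor $p$. When $B=T$, the lower bound also holds for randomized algorithms. Table I lists the main cases.

**TABLE I. Deterministic one-pass memory, up to polylogarithmic factors, for $4/T\le\varepsilon\le1$ and $C\ge T$**

| Waiting | $B=1$ | $B=T$ |
|---|---|---|
| Zero | $n$ | $nT$ |
| Bounded, $1\le U\le T/2$ | $n\min\{U,\,T/(\varepsilon U)\}$ | $nT/(1+\varepsilon U)$ |
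| Arbitrary | $n$ | $n/\varepsilon$ |

Thus, three variants with the same running time have very different memory requirements. With unit transit times, the hardest waiting bound is about $\sqrt{T/\varepsilon}$. This remains true for large $\varepsilon$. If $n$ and $C\ge T$ are polynomial in $T$, no deterministic one-pass algorithm with polylogarithmic memory per vertex guarantees even a factor $T^{0.99}$ for all $U$.

We know of no earlier tight memory bounds for these problems. The exact algorithms cited above may hold on the order of $nT$ labels. For arbitrary waiting, a direct adaptation of Hassin's rounding [10] keeps about $n/\varepsilon$ labels per vertex, because errors accumulate over up to $n-1$ arcs. We reduce the total from $n^2/\varepsilon$ to $n/\varepsilon$, up to logarithms.

Several of our tools come from earlier work. Splitting a sliding window at block boundaries is the method of van Herk [12]. Storing monotone rows of a dynamic program as step functions is standard (see [11]). Precision that decreases with distance from the present appears in [5, 9], and Saks and Seshadhri [15] apply it to a dynamic program. Our new ingredient is to measure that distance by the improvement already promised to all vertices together.

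The argument of Section 5 follows the fooling-set method used for increasing subsequences by Gál and Gopalan [8] and by Ergün and Jowhari [7]; see also [14]. That argument does not give the right bound for large $\varepsilon$. There we use an adaptive construction, whose potential resembles those used for approximate counting [1, 16].

Section 2 fixes the model, and Section 3 gives the algorithm. Sections 4 and 5 prove lower bounds for long and short transit times, respectively. Section 6 treats large approximation factors, and Section 7 lists what remains open.

## 2. PROBLEM FORMULATION

Let $G=(V,E)$ be a simple directed graph with $n$ vertices, $m$ arcs, a source $s$, and a sink $y$. Fix integers $T\ge2$, $1\le B\le T$, and $C\ge1$. An arc $e$ entered at time $u\in\{0,\dots,T-1\}$ has *transit time* $b(e,u)\in\{1,\dots,B\}$ and *length*, or cost, $c(e,u)\in\{0,\dots,C\}$. Each vertex $x$ has a waiting bound $U_x\in\{0,\dots,T\}$. Arbitrary waiting is the case $U_x=T$. All times are integers, and $\lambda=\log_2(nCT)$.

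**Definition 1.** *A feasible path starts at $s$ at time $0$, waits at most $U_x$ units on each visit to a vertex $x$, and ends by time $T$. Let $D(x,t)$ be the least length of a feasible path that is at $x$ at time $t$, that is, one that arrives there during $[t-U_x,t]$. If there is none, $D(x,t)=\infty$. Let $d^*(y)=\min_{t\le T}D(y,t)$.*

As in the recurrences of [4], a path may repeat vertices.

**Definition 2.** *An estimate of a number $d$ is a number in $[d,(1+\varepsilon)d]$.*

**Definition 3.** *The stream lists the records $(e,u,b(e,u),c(e,u))$ in nondecreasing order of $u$. A $p$-pass algorithm reads the stream $p$ times and outputs an estimate of $d^*(y)$. A randomized algorithm must succeed with probability at least $2/3$ on every input.*

The numerical parameters, $s$, $y$, and the waiting bounds are known beforehand. Our upper bound counts all working storage. Our lower bounds count only the number $S$ of bits carried from one record to the next. They allow the algorithm to know $G$, the pass number, and its position in the stream.

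## 3. THE ALGORITHM

Fix a power of two $R$, and put $\theta=\varepsilon R/4$. We first compute the values $D(x,t)<R$ with additive error at most $2\theta$. The value $R$ plays the role of infinity.

**Definition 4.** *For $\xi\ge0$, let $q(\xi)$ be the largest of $1,2,4,\dots,R$ that is at most $\max\{\xi,1\}$. For an integer $v\ge0$, let $\lfloor v\rfloor_\xi$ be $v$ rounded down to a multiple of $q(\xi)$.*

This rounding loses at most $\xi$, and it never takes a value $v\ge R$ below $R$. Several successive roundings have the same effect as a single one with the largest parameter. For $\xi>0$, the interval $[0,R]$ contains at most $2R/\xi+2$ multiples of $q(\xi)$.

**Definition 5.** *Let $W_x=\lfloor U_x/2\rfloor+1$. The blocks of $x$ are the intervals $[iW_x,(i+1)W_x-1]$, restricted to $[0,T]$. The vertex $x$ is heavy if $T/(\varepsilon(U_x+1))<B+U_x^*$, and light otherwise. Let $N=\sum_{x\text{ heavy}}(\lfloor T/W_x\rfloor+1)$.*

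An arrival at $x$ at time $a$ permits departure during $[a,a+U_x]$. We split this interval at the block boundary
$$\hat a=W_x\lfloor(a+U_x+1)/W_x\rfloor .$$
Since $U_x\ge2W_x-2$, we have
$$\hat a\ge a+U_x+2-W_x\ge a+W_x. \tag{1}$$
The part before $\hat a$ consists of suffixes of blocks, and we record it in a table $P_x$. The remainder is a possibly empty prefix of a block, and we record it in a table $Q_x$. For example, if $U_x=5$ and $a=4$, the times $4,\dots,8$ go to $P_x$ and the time $9$ goes to $Q_x$.

By (1), a value written in $Q_x$ is used at least $W_x$ units later, so its rounding error can be charged to elapsed time. A value written in $P_x$ may be used almost immediately. We charge its error to the following quantity instead.

**Definition 6.** *For the current contents of the tables, the clock is*
$$\Psi(t)=\frac{\varepsilon}{4N}\sum_{x\text{ heavy}}\big(R\lfloor t/W_x\rfloor+R-P_x(t)\big).$$
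*If no vertex is heavy, $\Psi=0$. Let $\Psi^*$ be the clock at termination.*

The algorithm is shown in Figure 1. Assignments to times beyond $T$ are ignored. We put $K=\lceil\sum_x\mu(U_x)\rceil$.

> *Procedure* Offer$(x,a,v,u)$
>
> 1. Let $\xi:=\theta(\hat a-u)/T$ if $x$ is heavy, and $\xi:=0$ otherwise.
> 2. **For** $a\le t<\hat a$ **do** $P_x(t):=\min\{P_x(t),v\}$.
> 3. **For** $\hat a\le t\le a+U_x$ **do** $Q_x(t):=\min\{Q_x(t),\lfloor v\rfloor_\xi\}$.
>
> *Procedure* Thin$(u)$
>
> 1. **For** all $t>u$ **do** $\xi_t:=\Psi(t)-\Psi(u)$.
> 2. **For** all heavy $x$ and all $t>u$ **do** $P_x(t):=\lfloor P_x(t)\rfloor_{\xi_t}$.
>
> *Algorithm* Sweep$(R)$
>
> 1. **Initialize** all entries to $R$, and call Offer$(s,0,0,0)$.
> 2. **For** $u=0,\dots,T$ **do**
>    - **For** every vertex $x$ **do** $\delta(x,u):=\min\{P_x(u),Q_x(u)\}$.
>    - **For** each record of time $u$, with arc $e=(x',x)$, call Offer$(x,\,u+b(e,u),\,\delta(x',u)+c(e,u),\,u)$. After every $K$th record of the stream, call Thin$(u)$.

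**Fig. 1.** Algorithm Sweep.

**Lemma 1.** *The entries lie in $[0,R]$ and never increase. Those of time $u$ are final when iteration $u$ begins. On each block, $P_x$ is nonincreasing and $Q_x$ is nondecreasing. Each summand of $\Psi(t)$ is nondecreasing in $t$, and $0\le\Psi(t)\le\Psi^*(t)\le\theta$.*

*Proof.* The first statement is clear, and the second holds because transit times are positive.

Suppose that the tables are monotone as stated. The summand of $x$ is then nondecreasing on block $i$, where it lies in $[Ri,R(i+1)]$. Hence, it is nondecreasing on $[0,T]$, and $0\le\Psi\le\varepsilon RN/(4N)=\theta$.

Offer preserves monotonicity, since it takes minima with a constant on suffixes in $P_x$ and on a prefix in $Q_x$. Thin preserves it because $\xi_t$ is nondecreasing in $t$. Finally, $\Psi(t)\le\Psi^*(t)$ because entries never increase. ■

**Lemma 2.** *Let $\eta(t)=\Psi^*(t)+\theta t/T$. We always have $\delta(x,t)\le D(x,t)$. If $\delta(x,t)<R$, then*
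$$D(x,t)\le\delta(x,t)+\eta(t)\le\delta(x,t)+\varepsilon R/2 .$$

*Proof.* We use induction on $t$. Consider a path attaining $D(x,t)$. If it has no arcs, the initial offer gives $\delta(x,t)=0$. Otherwise, let its last arc $e=(x',x)$ be entered at time $u<t$. The corresponding offer covers $t$ and has value $\delta(x',u)+c(e,u)\le D(x,t)$. This proves the first claim.

Now let $\delta(x,t)<R$, and choose an entry, $P_x(t)$ or $Q_x(t)$, that attains it. Thin does not change the value $R$, so some offer decreased this entry. Consider the last such offer. If it is the initial one, then $D(x,t)=0$. Otherwise, it was made at a time $u<t$ with value $v=\delta(x',u)+c(e,u)<R$. By induction,
$$D(x,t)\le D(x',u)+c(e,u)\le v+\eta(u).$$
It remains to show that
$$v-\delta(x,t)\le\eta(t)-\eta(u). \tag{2}$$
Both terms of $\eta$ are nondecreasing, so it suffices to charge the loss to one of them.

If the entry is $Q_x(t)$, the loss is at most $\theta(\hat a-u)/T\le\theta(t-u)/T$.

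If the entry is $P_x(t)$, it was set to $v$ and afterward changed only by calls Thin$(u')$ with $u\le u'<t$. During such a call, $\Psi(u')=\Psi^*(u')$. The rounding parameter therefore satisfies
$$\xi_t\le\Psi^*(t)-\Psi^*(u')\le\Psi^*(t)-\Psi^*(u).$$
All these roundings together lose no more than their largest parameter. This proves (2). ■

During iteration $u$, we store only the entries of times $t\ge u$. We store them as *runs*, that is, maximal intervals on which a table is constant.

**Lemma 3.** *At every moment, the tables have $O(\lambda K)$ runs in total.*

*Proof.* The entries of $x$ beyond the window $[u,u+B+U_x]$ equal $R$. This window meets $O(1+B/W_x)=O(\mu(U_x))$ blocks.

*Light vertices.* Apart from block boundaries, a new run of $P_x$ can start only at an arrival time in $(u,u+B]$. A new run of $Q_x$ can start only at a time $a+U_x+1\in(u,T]$ with $0\le a\le u+B$. There are at most $\min\{B+U_x+1,T-U_x\}$ such times. Thus, $x$ has $O(\mu(U_x))$ runs.

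*The tables $Q_x$ of heavy vertices.* Number the blocks meeting the window $i=0,1,\dots$, and let block $i$ start at $\hat a$. By (1), every offer to $Q_x$ in this block was made at a time $u'\le u$ with
$$\hat a-u'\ge\max\{1,i-1\}W_x\ge(i+1)W_x/3 .$$
All values in the block are therefore multiples of $q(\theta(i+1)W_x/(3T))$. By monotonicity, the block has at most $24T/(\varepsilon(i+1)W_x)+2$ runs. The sum over $i$ is $O(\lambda\mu(U_x))$.

*The tables $P_x$ of heavy vertices.* Consider a call Thin$(u)$. Divide $(u,T]$ into *zones* according to the value $q=q(\xi_t)$. There are at most $1+\log_2R$ zones, and each is an interval. We only use $R\le2CT$, so this number is $O(\lambda)$. Cut the window of every heavy vertex at its block boundaries and at the zone boundaries. This gives $O(K+n\lambda)$ pieces altogether.

Suppose that, before the call, $P_x$ falls by $\sigma$ across a piece in zone $q$. Afterward, it has at most $\sigma/q+2$ runs there. If $q=R$, then $\sigma/q\le1$. If $q<R$, let $t$ be the last time in the zone, so that $\xi_t<2q$. Each $\sigma$ is the increase of a summand of the clock across its piece. By Lemma 1, summing over all pieces of all heavy vertices in the zone gives
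$$\sum\frac{\sigma}{q}\le\frac{4N}{\varepsilon}\cdot\frac{\xi_t}{q}<\frac{8N}{\varepsilon}.$$
Moreover, $N/\varepsilon\le\sum_{x\text{ heavy}}4T/(\varepsilon(U_x+1))\le4K$. Hence, the call leaves $O(\lambda K)$ runs.

An offer adds at most two runs to $P_x$. There are at most $K+1$ offers before the first call or between consecutive calls, and the lemma follows. ■

**Theorem 1.** *For positive transit times, any waiting bounds, and any $\varepsilon>0$, a deterministic one-pass algorithm estimates $d^*(y)$ using $O(\lambda^3\sum_x\mu(U_x))$ bits and $T(m+n)\lambda^{O(1)}$ time. At each time $t$, it also reports an estimate of $D(x,t)$ for every $x$.*

*Proof.* Run Sweep$(R)$ in parallel for $R=1,2,4,\dots$, up to the first power of two exceeding $CT$. Given $(x,t)$, take the least $R$ for which $\delta(x,t)<R$.

- If there is none, then $D(x,t)>CT$. A feasible path has at most $T$ arcs, so we report $\infty$.
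- If $R=1$, we report $0$. This is correct because Sweep$(1)$ performs no rounding.
- Otherwise, we report $\delta(x,t)+\varepsilon R/2$. Lemma 2 applied to $R/2$ gives $D(x,t)\ge R/2$. Applied to $R$, it then shows that the report is an estimate.

The least report for $y$ is an estimate of $d^*(y)$.

If $\varepsilon\le1/(4T)$, no vertex is heavy, and we can report the exact value $\delta(x,t)$. Otherwise, we may decrease $\varepsilon$ to the largest power of two not exceeding $\min\{\varepsilon,T\}$, which changes $\mu$ by a constant factor. All numbers then have $O(\lambda)$ bits. There are $O(\lambda)$ copies, so Lemma 3 gives the memory bound.

Keep the runs in balanced search trees. An offer meets at most three blocks, and in each block the entries that change form an interval. It therefore takes $\lambda^{O(1)}$ amortized time. Thin finds the zone boundaries by binary search on $\Psi$ and then scans the runs. This takes $K\lambda^{O(1)}$ time, once per $K$ records. ■

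**Remark 1.** The theorem concerns lengths. If the values $\delta(x,t)$ and $\eta(t)$ are written to external storage, a path can be recovered by a backward scan. At $(x,t)$, choose any record whose offer covers $t$, has $v<R$, and satisfies (2). These inequalities telescope, so the path obtained is no longer than the estimate.

## 4. LONG TRANSIT TIMES

In Sections 4–6, we assume that $n\ge5$, $C\ge T$, and $U_x=U$ for all $x$.

Every network below has arcs $(s,s')$ and $(s',s)$ of length $0$ and transit time $1$. A path can thus leave $s$ at no cost at every even time, and at every time if $U\ge1$. Any other arc is *closed*, meaning that it has length $T$, except at the times specified.

We use the following theorem [13]. Alice and Bob each hold a subset of a $k$-element set. Deciding with probability at least $2/3$ whether the subsets intersect requires $\Omega(k)$ bits of communication, even with shared randomness. If Alice determines a prefix of the stream and Bob the rest, they can simulate a $p$-pass algorithm with at most $2pS$ bits.

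**Lemma 4.** *Every randomized $p$-pass algorithm has $pS=\Omega(n(A+A'))$, where*
$$A=\min\Big\{B,\ \lceil1/\varepsilon\rceil\frac{B+U}{U+1}\Big\},\qquad A'=\min\{U^*,\lceil1/\varepsilon\rceil\}.$$

*Proof.* Use arcs $(s,x_h)$ and $(x_h,y)$ for $h=1,\dots,n-3$. The arcs into $y$ have transit time $1$.

For the term $A$, give the arcs $(s,x_h)$ transit time $H=\min\{B,\lfloor T/2\rfloor\}$. Put
$$H'=\lceil H/2\rceil,\qquad J=\min\{H',\lceil1/\varepsilon\rceil\},\qquad \Gamma=\lfloor(H'+U)/(J+U)\rfloor .$$
The elements are the triples $(h,g,j)$ with $0\le g<\Gamma$ and $0\le j<J$. Let $u_{gj}=2(g(J+U)+j)$, which is less than $H$.

Alice gives $(s,x_h)$ length $J-1-j$ at time $u_{gj}$. Bob gives $(x_h,y)$ length $j$ at time $u_{gj}+H$. Each player adds $1$ to this length if his or her set does not contain $(h,g,j)$.

Suppose that a path enters $x_h$ by $(g,j)$ and leaves by $(g',j')$. Then $0\le u_{g'j'}-u_{gj}\le U$, which forces $g'=g$ and $j'\ge j$. The choice $(g',j')=(g,j)$ is always feasible. Hence, $d^*(y)=J-1$ if the sets intersect, and $d^*(y)\ge J$ otherwise. Since $\varepsilon(J-1)<1$, an estimate separates the two cases. Thus, $pS=\Omega(n\Gamma J)$.

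We have $H'\ge B/6$ and $\Gamma J\ge J(H'+U)/(2(J+U))$. If $J=H'$ or $J>U$, this is $\Omega(B)$. Otherwise, $J=\lceil1/\varepsilon\rceil\le U$, and it is at least $J(H'+U)/(4U)$. In all cases, $\Gamma J=\Omega(A)$.

For the term $A'$, we may assume that $U^*\ge2$, since $A\ge1$. Use unit transit times and $J=\min\{U,T-U-1,\lceil1/\varepsilon\rceil\}\ge A'/2$. The elements are the pairs $(h,j)$ with $0\le j<J$. Alice gives $(s,x_h)$ length $j$ at time $j$. Bob gives $(x_h,y)$ length $J-1-j$ at time $j+U+1$. Again, each adds $1$ for a missing element. A path entering by $j$ can leave by $j'$ exactly when $j'\le j$. As before, $d^*(y)=J-1$ if the sets intersect, and $d^*(y)\ge J$ otherwise. ■

**Theorem 2.** *Let $n\ge5$, $C\ge T$, and $U_x=U$ for all $x$. If $B+U>T/6$ or $U\le3$, then every randomized $p$-pass algorithm has $pS=\Omega(n\mu(U))$.*

*Proof.* We always have $A\ge\max\{1,B/(U+1)\}$, which accounts for the first two terms of $\mu(U)$. If $U\le3$, then $\mu(U)=O(B)=O(A)$.

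Let $B+U>T/6$, and put $Z=T/(\varepsilon(U+1))$. The third term of $\mu(U)$ is at most $\min\{B,Z\}+\min\{U^*,Z\}$. The first minimum is at most $6A$. If $U\le B$, so is the second. If $U>B$, then $U>T/12$, and the second minimum is at most $12A'$. ■

## 5. SHORT TRANSIT TIMES

In the lemmas of this section and the next, we assume that $U\ge4$ and $B+U\le T/6$. We now make the algorithm lose a little accuracy many times in succession. Put
$$\Gamma=\Big\lfloor\frac{B-1}{2U}\Big\rfloor+1,\qquad \kappa=\Gamma\Big\lfloor\frac{n-3}{2}\Big\rfloor,\qquad \rho=\Big\lfloor\frac{T}{3(B+U)}\Big\rfloor-1 .$$
Then $\Gamma\ge(B+U)/(3U)$ and $\rho\ge\max\{1,T/(9(B+U))\}$, so
$$\kappa\min\{U,\rho/\varepsilon\}=\Omega\big(n\min\{B+U,\,T/(\varepsilon U)\}\big). \tag{3}$$
Lemma 4 already accounts for the first two terms of $\mu(U)$. It therefore suffices to prove a lower bound of the order of the left side of (3). Note also that $U+\rho\le T$.

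**Definition 7.** *A ladder has stages $0,\dots,\ell$, where $1\le\ell\le3\rho+1$, and rises $r_1,\dots,r_\ell\in\{0,1,2\}$. Each stage assigns a length in $\{0,\dots,T\}$ to each position $0,\dots,U-2$ on each of $\kappa$ tracks. A route chooses one track and positions $z_0,\dots,z_\ell$ with $z_i\le z_{i-1}+r_i$. Its length is the sum of the lengths of these positions. The optimum is the least length of a route.*

A position is *open* if we specify its length. All other positions are closed and have length $T$.

**Lemma 5.** *Fix $\ell$ and the rises. Every ladder can be encoded as a stream on a fixed $n$-vertex graph so that*

*(i) the stream consists of $\ell+1$ consecutive segments with fixed boundaries, and segment $i$ depends only on stage $i$;*

*(ii) $d^*(y)$ equals the optimum of the ladder, or both are at least $T$.*

*Proof.* For $h=1,\dots,\lfloor(n-3)/2\rfloor$, take two vertices $x_h$ and $x'_h$. Stage $0$ uses the arc $(s,x_h)$. Stages $1,\dots,\ell-1$ use $(x_h,x'_h)$ and $(x'_h,x_h)$ alternately. Stage $\ell$ uses an arc from the vertex last reached to $y$. All these arcs have transit time $\tau=2(\Gamma-1)U+1\le B$.

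Set $t_0=0$ and $t_i=t_{i-1}+\tau+U-r_i$. The tracks are the pairs $(h,g)$ with $0\le g<\Gamma$. Position $z$ of this track in stage $i$ specifies the length of the corresponding arc at time $t_i+2Ug+z$. This time is at most $t_i+\tau+U-3$, so it precedes stage $i+1$. This proves (i). All arrivals occur by time $(\ell+2)(B+U)\le T$.

Consider a path that avoids closed arcs and has just used this position, where $i<\ell$. It must depart again by time $t_i+2(\tau+U)-3$, which is before stage $i+3$. The arcs of stages $i$ and $i+2$ do not leave its present vertex. It must therefore use stage $i+1$, say at position $z'$ of track $(h,g')$. Its waiting time is then
$$2U(g'-g)+(U-r_{i+1}+z'-z).$$
The second term lies in $[0,2U-2]$. The sum thus lies in $[0,U]$ exactly when $g'=g$ and $z'\le z+r_{i+1}$. Every position of stage $0$ can be reached at no cost, and (ii) follows. ■

**Lemma 6.** *If $\varepsilon\le1$, every deterministic $p$-pass algorithm has $pS>\kappa J/16$, where $J=\min\{U-1,\lceil\rho/(2\varepsilon)\rceil\}$.*

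*Proof.* Let $\ell=2\rho+1$, let all rises be zero, and open the positions $0,\dots,J-1$. Position $z$ has length $z$ in stage $0$ and length $J-1-z$ in stage $\ell$. For $i=1,\dots,\rho$, choose a vector $\omega_i\in\{0,1\}^{\kappa J}$. Use it as the lengths in stage $2i-1$, and use its complement in stage $2i$.

A route through open positions pays $J-1+(z_0-z_\ell)$ in the first and last stages. In each pair of middle stages, it either keeps its position and pays $1$, or moves down by at least $1$. Hence, all $2^{\rho\kappa J}$ of these ladders have optimum at least $J-1+\rho$.

Suppose that $pS\le\kappa J/16$. The *transcript* of a ladder lists the memory state after every stage in every pass. It has $(2\rho+2)pS\le\rho\kappa J/4$ bits. Some family $\mathcal F$ of at least $2^{3\rho\kappa J/4}$ ladders therefore shares one transcript. At most $\rho\kappa J/4$ coordinates of $(\omega_1,\dots,\omega_\rho)$ are constant on $\mathcal F$. Consequently, there are a track and a position for which at most $\rho/4$ of the $\rho$ coordinates are constant.

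Build a new ladder by taking each stage from a member of $\mathcal F$. Whenever the coordinate of $\omega_i$ at the chosen track and position is not constant, take stages $2i-1$ and $2i$ from two different members, so that both lengths there are zero. The new ladder has optimum at most $J-1+\rho/4$.

By induction over the passes and stages, the new ladder has the same transcript as the members of $\mathcal F$. It therefore receives the same answer. This is impossible, because $\varepsilon(J-1)<\rho/2$ and $\varepsilon\le1$ give
$$(1+\varepsilon)(J-1+\rho/4)<J-1+\rho .\qquad■$$

Lemmas 4 and 6, equation (3), and Theorem 2 together cover all $B$ and $U$.

**Theorem 3.** *Let $n\ge5$, $C\ge T$, $\varepsilon\le1$, and $U_x=U$ for all $x$. Every deterministic $p$-pass algorithm has $pS=\Omega(n\mu(U))$.*

## 6. LARGE APPROXIMATION FACTORS

In Lemma 6, the cheap route still pays in the stages that the algorithm remembers, which limits the ratio between the two optima. Against a one-pass algorithm, we can first see what has been forgotten and then direct the routes through it.

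**Lemma 7.** *For every $\varepsilon>0$, every deterministic one-pass algorithm has $S>\kappa J/12$, where $J=\min\{\lfloor U/3\rfloor,\lceil\rho/(16\varepsilon)\rceil\}$.*

*Proof.* Suppose that $S\le\kappa J/12$. We build two ladders, $L$ and $L'$. After stage $0$, each has $\rho$ *rounds* of three stages with rises $2,0,1$, followed by a last stage with rise $0$.

The *value* of an open position is the least length of a partial route that ends there and uses only open positions. Each track has $J$ *lanes*, numbered $j=0,\dots,J-1$. We maintain the following conditions between rounds:

- The algorithm is in the same state on $L$ and $L'$.
- The open positions are the positions $3j$.
- Position $3j$ has value $j$ in $L'$ and an integer value $w(j)$ in $L$, where $w$ is nondecreasing on each track.

Stage $0$ gives position $3j$ length $j$ in both ladders. We show that a round can increase $w$ by $1$ in at least $\kappa J/16$ lanes, leaving the others unchanged.

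In every round, the second stage opens one position $\pi(j)\in\{3j-1,3j,3j+1\}$ per lane, with length $0$. The third stage opens the positions $3j$, with length $0$. These two stages are the same in both ladders. The third stage reaches $3j$ from $\pi(j')$ exactly when $j'\ge j$. Consequently, if the values after the first stage are nondecreasing along each track and $\pi(j)$ is open there, lane $j$ ends the round with the first-stage value of $\pi(j)$.

Call lane $j$ *tight* if $j<J-1$ and $w(j+1)=w(j)$, and *free* otherwise.

*Case 1: At least half of the $\kappa J$ lanes are tight.* The first stage is the same in both ladders. If $j\ge1$ and lane $j-1$ is tight, open $\pi(j)=3j-1$ with length $1$. Otherwise, open $\pi(j)=3j$ with length $0$.

With rise $2$, position $3j-1$ is reached from the lanes $j'\ge j-1$, and position $3j$ from the lanes $j'\ge j$. In $L'$, the value of $\pi(j)$ is $j$ in either event. In $L$, it is $w(j)+1$ if lane $j-1$ is tight, and $w(j)$ otherwise. These values are nondecreasing: that of $\pi(j)$ is at most $w(j)+1$, and that of $\pi(j+1)$ is at least $w(j)+1$. At least $\kappa J/2$ lanes gain $1$.

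*Case 2: The number $f$ of free lanes exceeds $\kappa J/2$.* For $\omega\in\{0,1\}^f$, consider the following first stage. Open every position $3j$ with length $0$. In each free lane, also open $3j+1$, with the corresponding coordinate $\omega_j$ as its length.

At least $2^{f-S}\ge2^{5f/6}$ vectors lead from the common state to one and the same state. By Hoeffding's inequality, a Hamming ball of radius $f/4$ has at most $2^fe^{-f/8}<2^{5f/6}$ points. Hence, two of these vectors, $\omega$ and $\omega'$, differ in more than $f/4$ coordinates. After exchanging them if necessary, more than $f/8\ge\kappa J/16$ lanes have $\omega_j=1$ and $\omega'_j=0$.

Use $\omega$ in $L$ and $\omega'$ in $L'$. Set $\pi(j)=3j+1$ in the lanes just described, and $\pi(j)=3j$ elsewhere. Both $3j$ and $3j+1$ are reached exactly from the lanes $j'\ge j$. Their values are $w(j)$ and $w(j)+\omega_j$ in $L$, and $j$ and $j+\omega'_j$ in $L'$. The values are nondecreasing along each track, since only free lanes have the second position open. Thus, the selected lanes gain $1$ in $L$ and nothing in $L'$.

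After $\rho$ rounds, some lane has $w(j)\ge j+\rho/16$. Also, $w(j)\le J-1+\rho<T$. In the last stage, open only position $3j$ of this track, with length $0$. The optima are $w(j)$ and $j$, and the algorithm gives the same answer for both. But
$$(1+\varepsilon)j\le j+\varepsilon(J-1)<j+\rho/16\le w(j),$$
a contradiction. ■

Lemmas 4 and 7, equation (3), and Theorems 1 and 2 now give the full answer.

**Theorem 4.** *Let $n\ge5$, $C\ge T$, $1\le B\le T$, $0\le U\le T$, and $\varepsilon>0$. For networks with transit times in $\{1,\dots,B\}$ and common waiting bound $U$, the least memory with which a deterministic one-pass algorithm can estimate $d^*(y)$ is $\Omega(n\mu(U))$ and $O(n\mu(U)\lambda^3)$ bits.*

## 7. CONCLUSIONS

For positive transit times, a common waiting bound, and $C\ge T$, we have determined the deterministic one-pass memory of the time-varying shortest path problem up to polylogarithmic factors. The result also answers our question about the heaps of [4]. With unit transit times and $\varepsilon\ge4/T$, their size is essentially optimal for deterministic algorithms while $U\le\sqrt{T/\varepsilon}$. Beyond that point, about $T/(\varepsilon U)+1$ labels per vertex suffice.

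The main open case is that of randomized algorithms with short transit times. For $B=1$, constant $\varepsilon$, and $U$ near $\sqrt T$, their memory lies between $\Omega(n)$ and $O(n\sqrt T\lambda^3)$. It would also be useful to settle the logarithmic factors, to allow zero transit times, and to find how many passes are needed to output a path without external storage.
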